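# Identifiability of a linear reaction-diffusion system from three populations or three wavenumbers of a single snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlicke (2026) proved that a linear stochastic reaction-diffusion system with $K$ populations and white noise is generically determined, up to the unit of time, by its full $K\times K$ structure factor, and that $\binom{K+1}{2}+1$ wavenumbers are enough. We show that either number can be lowered to three, however large $K$ is. Our main result is that the spectra and cross spectra of three populations generically determine the entire interaction matrix and all diffusivities, including those of the populations that are never observed. Only the unit of time and the labels and units of the hidden populations remain free. The noise may have an unknown spatial spectrum, given by any entire function that excites all modes. Two observed populations leave at most finitely many candidates, and one leaves a continuum. When all populations are observed and the noise is white, any three wavenumbers generically suffice for every connected sparsity pattern, and two do not.

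## 1 Introduction

A stained tissue section shows where the cells of a few chosen types lie at one moment. Killing, recruitment and suppression also involve types that were not stained. Moreover, an image resolves a limited range of scales, and the spatial correlation of the random forcing is unknown. It therefore matters how much of a snapshot is needed to determine the dynamics.

Schlicke (2026) describes the fluctuations of $K$ populations by a linear reaction-diffusion equation with interaction matrix $A$, diagonal diffusivity matrix $D$ and noise covariance $\Sigma$. The main theorem of that paper states that the stationary structure factor determines a generic triple $(A,D,\Sigma)$ up to a common positive factor. A corollary reduces the data to $\binom{K+1}{2}+1$ wavenumbers. Both statements require all $K$ populations to be observed and $\Sigma$ to be independent of the wavenumber. Their proof uses that the Lyapunov equation is linear in the parameters once the whole structure factor is known. This linearity is lost as soon as one population is hidden.

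We prove that three observed populations generically determine the whole system, with any number of hidden populations and without knowledge of the noise spectrum (Theorem 8). The poles and residues of the observed spectra give finitely many partial eigenvectors of $A-\kappa D$, and we show that these determine the matrix pencil. Two populations determine it up to finitely many possibilities, and one does not (Proposition 9). A separate argument shows that, under full observation and white noise, the minimal number of wavenumbers is exactly three for every $K\ge2$ (Theorem 11).

Section 2 fixes the model and the observation. Section 3 contains the statements and proofs. Section 4 interprets them for tumor-immune tissue, and Section 5 discusses earlier work and limitations.

## 2 Definitions and observables

Let $K\ge2$ and $N=\binom{K+1}{2}$. The density fluctuations $u(x,t)\in\mathbb R^K$, $x\in\mathbb R^d$, satisfy
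$$\partial_tu=Au+D\nabla^2u+\xi ,$$
where $A$ is real and $D=\operatorname{diag}(d_1,\dots,d_K)\ge0$. The Gaussian noise $\xi$ is white in time and has spatial spectrum $\Sigma(\kappa)$, where $\kappa=|k|^2$. Put $M(\kappa)=A-\kappa D$.

**Assumption 1 (Stability and noise).** The matrix $M(\kappa)$ is Hurwitz for all $\kappa\ge0$. The function $\Sigma$ is entire with symmetric values. On $[0,\infty)$ it is real, positive definite and of at most polynomial growth.

A triple $\theta=(A,D,\Sigma)$ satisfying this assumption is a *model*. The noise is *white* if $\Sigma$ is constant. Polynomial spectra and spectra of isotropic noise with finite correlation range are also entire.

The white-noise models with $D>0$ form an open set. Indeed, the symmetric part of $M(\kappa)$ is negative definite for large $\kappa$, locally uniformly in the parameters, and the remaining values of $\kappa$ form a compact interval.

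The structure factor $S(\kappa)$ is the Fourier transform of the stationary spatial covariance $C$. It solves
$$L_\kappa S(\kappa)=-\Sigma(\kappa),\qquad L_\kappa R:=M(\kappa)R+RM(\kappa)^T, \tag{1}$$
where $L_\kappa$ acts on symmetric matrices. The polynomial $p(\kappa)=\det L_\kappa$ has degree at most $N$, and $p(0)\neq0$. Hence $S$ extends meromorphically to $\mathbb C$, with poles only at roots of $p$.

**Definition 1 (Observation map).** Populations $1,\dots,r$ are observed and the others are hidden. With $P=P_r=(I_r\ \ 0)$, the observation is $\Phi_r(\theta)=PS(\cdot)P^T$.

**Definition 2 (Equivalence).** Two pairs are *equivalent* if
$$(A',D')=(sGAG^{-1},\,sGDG^{-1}), \tag{2}$$
where $s>0$ and $G$ is the product of a permutation matrix and an invertible real diagonal matrix, with $PG=P$.

Thus $s$ changes the unit of time, and $G$ relabels and rescales the hidden populations. With $\Sigma'=sG\Sigma G^T$ we get $S'=GSG^T$, so no observation $\Phi_r$ can remove this ambiguity.

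**Definition 3 (Generic, fully excited).** A property is *generic* if it holds outside the zero set of a nonzero polynomial in the parameters. A model is *fully excited* if $S$ has $N$ distinct poles.

In the theorems, genericity is required only of the true model and never of its competitor. Quantities belonging to the competitor carry a prime.

## 3 Results

Let $\mathcal P=\mathbb C^{K^2+K}$ be the space of complex pairs $\eta=(A,D)$ with $D$ diagonal. Let $\mathcal G_r$ be the torus of all $(s,G)$ with $s\in\mathbb C^*$ and $G$ complex, diagonal, invertible and satisfying $PG=P$. It has dimension $K-r+1$ and acts on $\mathcal P$ by (2). Define
$$Z=\{(\kappa,\mu)\in\mathbb C^2:\ \mu\text{ and }-\mu\text{ are eigenvalues of }M(\kappa)\}.$$
For $z=(\kappa_z,\mu_z)\in Z$ write $z^*=(\kappa_z,-\mu_z)$.

**Lemma 1 (Eigenvectors at the poles).** *Suppose that $p$ has $N$ distinct roots. Then $Z$ has $K^2$ points: one with $\mu=0$ above each of the $K$ roots of $\det M$, and a pair $z\ne z^*$ above each other root of $p$. The eigenspace of $M(\kappa_z)$ for $\mu_z$ is a line $\mathbb Cv_z$, and $\ker L_{\kappa_z}$ is spanned by*
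$$R_z=v_zv_{z^*}^T+v_{z^*}v_z^T .$$
*The points $z$ and the lines $[v_z]$ depend locally holomorphically on $\eta$.*

*Proof.* In terms of the eigenvalues of $M(\kappa)$,
$$p=\prod_{i\le j}(\mu_i+\mu_j)=2^K\det M\cdot\prod_{i<j}(\mu_i+\mu_j).$$
The last two factors are polynomials of degree at most $K$ and $\binom K2$, so both degrees are attained. Each root of $p$ is simple, so the kernel of $L_\kappa$ there is a line.

If $v$ and $\tilde v$ are eigenvectors for $\mu$ and $-\mu$, then $v\tilde v^T+\tilde vv^T$ is a nonzero element of this kernel. A nonzero product of two linear forms determines its factors up to order and scalars. Hence the pair $\pm\mu$ is unique and its eigenspaces are lines. This gives $K+2\binom K2=K^2$ points.

These points are the intersection of the two curves $\det(M(\kappa)\mp\mu I)=0$ of degree $K$. By Bézout's theorem all the intersections are transversal, which gives the last assertion. ∎

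Let $\mathcal P_r$ be the Zariski-open set of pairs for which $p$ has $N$ distinct roots and $y_z:=Pv_z\ne0$ for all $z\in Z$. The *spectral data* of $\eta\in\mathcal P_r$ are the unordered list
$$\Psi_r(\eta)=\{(\kappa_z,[y_z]):z\in Z\}.$$
This defines a $\mathcal G_r$-invariant morphism from $\mathcal P_r$ to the $K^2$-th symmetric power of $\mathbb C\times\mathbb P^{r-1}$. The list does not involve $\Sigma$, and it does not record the eigenvalues $\mu_z$.

**Lemma 2 (The observation determines the spectral data).** *Let $r\ge2$. Let $\theta$ be fully excited, with $\eta\in\mathcal P_r$ and with distinct entries in $\Psi_r(\eta)$. Suppose that $\theta'$ has at most $K$ populations and that $\Phi_r(\theta')-\Phi_r(\theta)$ is entire. Then $\theta'$ has $K$ populations, $\eta'\in\mathcal P_r$ and $\Psi_r(\eta')=\Psi_r(\eta)$.*

*Proof.* The poles of $S$ are simple. Taking residues in (1) shows that the residue at $\kappa_z$ is a nonzero multiple of $R_z$. So $\Phi_r(\theta)$ has $N$ poles, with residues proportional to $y_zy_{z^*}^T+y_{z^*}y_z^T$. These have rank one at the roots of $\det M$ and rank two at the other poles.

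The function $\Phi_r(\theta')$ has the same poles and residues. Hence $p'$ has $N$ distinct roots, which forces $K'=K$. The residues have the same form in terms of $\eta'$ and are nonzero, so $\eta'\in\mathcal P_r$. The $K$ roots of $\det M'$ give residues of rank one, so they are the roots of $\det M$. Finally, each residue determines the unordered pair $[y_z],[y_{z^*}]$. ∎

**Proposition 3 (Full excitation is typical).** *The set $\mathcal P_1$ is nonempty. For each fixed noise spectrum $\Sigma(\cdot)$, the model is fully excited for Lebesgue-almost every admissible $(A,D)$. A generic white-noise model is fully excited.*

*Proof.* Take $D=I$ and $A=V\operatorname{diag}(a_i)V^{-1}$. Then
$$S=V\left(\frac{(V^{-1}\Sigma(\kappa)V^{-T})_{ij}}{2\kappa-a_i-a_j}\right)_{ij}V^T .$$
Choose the $a_i$ so that the $N$ numbers $(a_i+a_j)/2$ are distinct and are not zeros of $\Sigma$. For generic $V$ the pair lies in $\mathcal P_1$, and $S_{11}$ has all $N$ poles.

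The product of the residues of $S_{11}$ at the roots of $p$ is therefore a nonzero holomorphic function on the connected set $\mathcal P_1$. Its real zeros form a null set. For white noise this product is rational in $(A,D,\Sigma)$. ∎

We next study the differential of $\Psi_r$. Put $\omega(a,b)=\det(a,b)$ for $r=2$, and $\omega(a,b)=\det(a,b,\mathbf 1)$ for $r=3$, where $\mathbf 1=(1,1,1)^T$. For $r=3$, the next lemma says that only one of the two components of each variation $\delta[y_z]$ is needed.

**Lemma 4 (Infinitesimal identifiability).** *Let $r\in\{2,3\}$ and $r\le K$. A generic $\eta$ lies in $\mathcal P_r$, the entries of $\Psi_r(\eta)$ are distinct, and every perturbation $\delta\eta$ with*
$$\delta\kappa_z=0,\qquad\omega(y_z,\delta y_z)=0\qquad(z\in Z) \tag{3}$$
*is tangent to the $\mathcal G_r$-orbit of $\eta$.*

*Proof.* Tangent vectors of the orbit satisfy (3), and an upper bound on the dimension of the solution space is a Zariski-open condition. It therefore suffices to find one pair with the stated properties and a trivial stabilizer.

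We use indices $o,o'\le r$ and $h,l>r$. Let $A_{ii}=a_i$ and $A_{oh}=c_{oh}$, and let all other entries of $A$ vanish. Write $c_h=(c_{oh})_o\in\mathbb C^r$ and
$$m_i=a_i-\kappa d_i,\qquad n_{ij}=m_i-m_j,\qquad Q_h=\operatorname{diag}(n_{h1},\dots,n_{hr}).$$
Choose $a$ and $d$ so that the roots $\kappa_{ij}$ of $m_i+m_j$ ($i\le j$) and the roots $\nu_{ij}$ of $n_{ij}$ ($i<j$) are finite and all distinct. Extend both notations symmetrically. Then choose the $c_h$ generically.

The eigenvalues of $M(\kappa)$ are the $m_i$, with eigenvectors
$$v^o=e_o,\qquad v^h=e_h+\sum_o\frac{c_{oh}}{n_{ho}}e_o,\qquad\text{so that } Pv^h=Q_h^{-1}c_h .$$
The set $Z$ consists of the points $(\kappa_{ij},m_i(\kappa_{ij}))$ for all ordered pairs $(i,j)$. Thus $\eta\in\mathcal P_r$, the entries of $\Psi_r(\eta)$ are distinct, and the stabilizer is trivial.

Let $\delta\eta$ satisfy (3). At fixed $\kappa$, normalize $(\delta v^i)_i=0$ and use
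$$(m_iI-M)\,\delta v^i=(\delta M-\delta m_iI)\,v^i. \tag{4}$$
Since the $\kappa_z$ do not move, $\omega(Pv^i,P\delta v^i)$ vanishes at the $K$ points $\kappa_{i1},\dots,\kappa_{iK}$.

*Observed columns.* For $o'\ne o$, equation (4) gives
$$(\delta v^o)_{o'}=\frac1{n_{oo'}}\Big(\delta A_{o'o}+\sum_h\frac{c_{o'h}\,\delta A_{ho}}{n_{oh}}\Big).$$
Over the denominator $\prod_{j\ne o}n_{oj}$, the function $\omega(e_o,P\delta v^o)$ has a numerator of degree at most $K-2$. It therefore vanishes identically. Its residue at $\nu_{oh}$ is a nonzero multiple of
$$\delta A_{ho}\sum_{o'\ne o}\frac{\omega(e_o,e_{o'})\,c_{o'h}}{n_{oo'}(\nu_{oh})}.$$
Since $\omega(e_o,e_{o'})=\pm1$, the sum is nonzero for generic $c_h$. So $\delta A_{ho}=0$ for all $h$. The residues at $\nu_{oo'}$ then give $\delta A_{o'o}=0$.

*Diagonal entries.* It follows that $\delta m_i=\delta A_{ii}-\kappa\,\delta d_i$. The condition $\delta\kappa_{ij}=0$ says that $\delta m_i+\delta m_j$ vanishes at $\kappa_{ij}$. For $i=j$ this gives $\delta m_i=f_im_i$ with a constant $f_i$. For $i\ne j$ it gives $f_i=f_j$, because $m_i=-m_j\ne0$ at $\kappa_{ij}$. After subtracting a multiple of $\eta$ from $\delta\eta$, all $\delta m_i$ vanish.

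*Hidden columns.* Now (4) gives
$$P\delta v^h=Q_h^{-1}\Big(\delta c_h+\sum_{l\ne h}\frac{\delta A_{lh}}{n_{hl}}\,c_l\Big),\qquad \delta c_h=(\delta A_{oh})_o .$$
Put $\omega_h(a,b)=\det Q_h\cdot\omega(Q_h^{-1}a,Q_h^{-1}b)$. This equals $\det(a,b)$ for $r=2$ and $\det(a,b,Q_h\mathbf 1)$ for $r=3$, so it is affine in $\kappa$. The function
$$\omega_h(c_h,\delta c_h)+\sum_{l\ne h}\frac{\omega_h(c_h,c_l)\,\delta A_{lh}}{n_{hl}}$$
has $K$ zeros and a numerator of degree at most $K-r$, so it vanishes identically. For generic $c$ we have $\omega_h(c_h,c_l)\ne0$ at $\nu_{hl}$. Hence $\delta A_{lh}=0$, and then $\omega_h(c_h,\delta c_h)\equiv0$.

For $r=2$ this says $\delta c_h\in\mathbb Cc_h$. For $r=3$ the vectors $Q_h(\kappa)\mathbf 1$ span a plane that does not contain the generic vector $c_h$, and the same conclusion follows. Such a perturbation is a rescaling of the hidden populations. ∎

To pass from local to global identifiability, we use the projective *spectral curve*
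$$X=\{[w:\kappa:\mu]\in\mathbb P^2:\ \det(wA-\kappa D-\mu I)=0\}.$$
Its affine part $w=1$ contains $Z$. In the next lemma $r=3$ and $g=\binom{K-1}2$.

**Lemma 5 (The spectral curve).** *Let $K\ge3$. For generic $\eta$ the following statements hold.*

*(a) The curve $X$ is smooth of genus $g$. The kernels of $wA-\kappa D-\mu I$ on $X$ are lines, and their duals form a line bundle $\mathcal L$ of degree $g+K-1$. The coordinates $v_1,\dots,v_K$ of a kernel vector $v$ form a basis of $H^0(X,\mathcal L)$.*

*(b) The line $w=0$ meets $X$ transversally in the points $\infty_i=[0:1:-d_i]$, where $[v]=[e_i]$. The divisor of common zeros of $v_1,v_2,v_3$ is $\Delta_H=\sum_{h>3}\infty_h$. The morphism $y=[v_1:v_2:v_3]:X\to\mathbb P^2$ sends $\infty_o$ to $[e_o]$ for $o\le3$. It sends each $\infty_h$, $h>3$, to a point with no zero coordinate.*

*(c) The map $y$ is birational onto an irreducible curve $\Gamma$ of degree $g+2$, and $y(Z)$ consists of smooth points of $\Gamma$.*

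*Proof.* (a) This is the classical description of a determinantal curve (Vinnikov 1989; Beauville 2000), and we recall the argument. The singular locus of the determinant hypersurface consists of the matrices of corank at least two and has codimension four. By Bertini's theorem a general plane section is smooth. Left and right multiplication bring a general triple of matrices to the form $(A,-D,-I)$, so $X$ is smooth for generic $\eta$.

Smoothness forces corank one at every point of $X$. The transposed matrix then gives an exact sequence on $\mathbb P^2$,
$$0\to\mathcal O(-1)^K\to\mathcal O^K\to\mathcal L\to0 .$$
Hence $H^0(\mathcal L)=\mathbb C^K$ and $\chi(\mathcal L)=K$. Riemann–Roch gives the degree.

(b) Take the $d_i$ distinct and all off-diagonal entries of $A$ nonzero. In the chart $\kappa=1$, the function $w$ is a local coordinate at $\infty_h$, and for $o\le3$,
$$\frac{v_o}{v_h}=\frac{A_{oh}}{d_o-d_h}\,w+O(w^2).$$
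This proves the assertions at infinity.

For fixed $D$ and a fixed triple $(\kappa,\mu,[v])$, the equation $Av=(\kappa D+\mu I)v$ imposes $K$ independent affine conditions on $A$. The triples with $Pv=0$ form a set of dimension at most $K-2$. So a generic $A$ admits no such triple, and there are no further common zeros.

(c) Pairs of triples with $[v]\ne[\tilde v]$ and $[Pv]=[P\tilde v]$ form a set of dimension at most $2K$. Each pair imposes $2K$ independent conditions on $A$. A generic $A$ therefore admits only finitely many such pairs.

Two different affine points of $X$ cannot have the same $[v]$. Otherwise $v$ would be an eigenvector of both $D$ and $A$, contrary to the choices in (b). Thus $y$ is injective off a finite set, hence birational onto its image. The image has degree $\deg\mathcal L-(K-3)=g+2$.

Replacing $A$ by $A+tI$ translates $X$ in the $\mu$-direction and changes neither the eigenvectors nor $\Gamma$. An affine point $(\kappa,\mu)$ of $X$ is moved into $Z$ only if $-\mu-2t$ is an eigenvalue of $M(\kappa)$. Only finitely many points of $X$ lie over singular points of $\Gamma$, so $Z$ avoids them for all but finitely many $t$. The last property thus holds on a dense constructible set of pairs, and hence generically. ∎

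For $r\in\{2,3\}$, let $\mathcal U_r$ be the largest Zariski-open set on which all entries of $A$ are nonzero, the conclusions of Lemma 4 hold and, if $r=3$, those of Lemma 5 hold. This set is nonempty and $\mathcal G_r$-invariant. Let $Y_r$ be the closure of the image of $\Psi_r$. By Lemma 4, $\ker d\Psi_r$ is the tangent space of the orbit at each point of $\mathcal U_r$. Consequently
$$\operatorname{rank}d\Psi_r=\dim Y_r=\dim\mathcal P-\dim\mathcal G_r\qquad\text{on }\mathcal U_r. \tag{5}$$

**Lemma 6 (Competitors of a generic pair are generic).** *For generic $\eta$, the point $\Psi_r(\eta)$ is a smooth point of $Y_r$, and its whole inverse image lies in $\mathcal U_r$.*

*Proof.* The ideal of $\mathcal P\setminus\mathcal U_r$ is nonzero and stable under the torus, so it contains a nonzero weight vector. Hence $\mathcal P\setminus\mathcal U_r$ lies in an invariant hypersurface. Each irreducible component $\mathcal H$ of this hypersurface is invariant, because the torus is connected.

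A pair with a nontrivial stabilizer has $D=0$, or $A_{1h}=A_{h1}=0$ for some $h>r$. Such pairs have codimension at least two. So the general orbit in $\mathcal H$ has dimension $\dim\mathcal G_r$, and
$$\dim\Psi_r(\mathcal H\cap\mathcal P_r)\le\dim\mathcal P-1-\dim\mathcal G_r<\dim Y_r .$$
For generic $\eta$, the point $\Psi_r(\eta)$ avoids these images and the singular locus of $Y_r$. ∎

The central step is to recover the curve $\Gamma$ from the tangent space of $Y_3$.

**Lemma 7 (Equal data give equal curves).** *Let $\eta,\eta'\in\mathcal U_3$, and suppose that $\Psi_3(\eta)=\Psi_3(\eta')$ is a smooth point of $Y_3$. Then $\Gamma=\Gamma'$.*

*Proof.* *Step 1: a common space.* The entries of the list are distinct. They therefore identify $Z$ with $Z'$, and near this list the symmetric power is locally a product. Scale the eigenvectors so that $y_z=y_z'$.

By (5), the differentials of $\Psi_3$ at $\eta$ and at $\eta'$ have the same image, namely the tangent space of $Y_3$. Let
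$$T\subset\bigoplus_{z\in Z}\mathbb C^3/\mathbb Cy_z$$
be the subspace of this tangent space on which all $\delta\kappa_z$ vanish. For $\beta\in\mathbb C^3$ define
$$B_\beta:T\to\mathbb C^Z,\qquad B_\beta\tau=\big(\det(y_z,\tau_z,\beta)\big)_{z\in Z}.$$
These maps are linear in $\beta$ and are the same for $\eta$ and $\eta'$. By Lemma 4, $B_{\mathbf 1}$ is injective.

*Step 2: isospectral perturbations.* Let $\Lambda(\kappa)$ be a rational matrix function, regular at all $\kappa_z$, for which the commutator $[\Lambda(\kappa),M(\kappa)]$ is a constant matrix $\delta A$. The perturbation $(\delta A,0)$ is an infinitesimal conjugation of $M(\kappa)$. It fixes $X$ and $Z$ to first order and yields the element $(P\Lambda(\kappa_z)v_z)_z$ of $T$. We use two choices of $\Lambda$.

The first is $\Lambda=e_1e_1^T$. It gives an element $\tau_0$ that depends only on the $y_z$. This perturbation changes $A_{12}$ and fixes $D$, so it is not tangent to the orbit. Hence $\tau_0\ne0$.

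For the second, take an affine point $q=(\kappa_q,\mu_q)$ of $X$ such that $M(\kappa_q)$ has simple spectrum and $p(\kappa_q)\ne0$. Let $\Pi_q$ be the spectral projector of $M(\kappa_q)$ for $\mu_q$, and put
$$\Lambda=\frac{\Pi_q}{\kappa-\kappa_q}.$$
Since $\Pi_q$ commutes with $M(\kappa_q)$, we have $[\Lambda,M]=[D,\Pi_q]$. Every component of the resulting element $\tau_q$ is represented by a multiple of $y(q)$. Thus
$$B_\beta\tau_q=0\qquad\text{if }[\beta]=y(q). \tag{6}$$

Moreover, $\tau_q\ne0$ for all but finitely many $q$. To see this, fix $z\in Z$. The projectors above a general value of $\kappa$ sum to $I$, so the rational map $q\mapsto\Pi_qv_z$ on the irreducible curve $X$ is not identically zero. Also $y(q)\ne[y_z]$ for all but finitely many $q$.

Let $T_0\subset T$ be the span of $\tau_0$ and all the $\tau_q$.

*Step 3: a determinantal equation for $\Gamma$.* Put $\Delta_O=\infty_1+\infty_2+\infty_3$. We claim that for both choices of $\Lambda$, the expression $\det(Pv,P\Lambda v,\beta)$ is a section of $\mathcal L^2(-\Delta_O-2\Delta_H)$.

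For the first choice it is a combination of $v_1v_2$ and $v_1v_3$, and Lemma 5(b) applies. For the second choice, $\kappa-\kappa_q$ has simple zeros at the $K$ points above $\kappa_q$. At each of these points $\Pi_qv$ equals $v$ or $0$, so the numerator vanishes and there is no pole. The factor $1/(\kappa-\kappa_q)$ vanishes at every $\infty_i$, and $Pv$ vanishes on $\Delta_H$. This proves the claim.

This line bundle has degree $2g+1$. By Riemann–Roch its space of sections has dimension $g+2$. Evaluating the sections at the vectors $v_z$ gives a subspace $U_0\subset\mathbb C^Z$ with
$$\dim U_0\le g+2,\qquad B_\beta T_0\subset U_0\quad\text{for all }\beta .$$

Since $B_{\mathbf 1}$ is injective, $\dim T_0\le\dim U_0$, and some maximal minor of $B_\beta:T_0\to U_0$ is a nonzero form in $\beta$ of degree $\dim T_0$. By (6), this form vanishes on $\Gamma$, which is irreducible of degree $g+2$. Therefore $\dim T_0=\dim U_0=g+2$, and
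$$F(\beta)=\det(B_\beta:T_0\to U_0)$$
is an irreducible equation of $\Gamma$.

*Step 4: comparison.* The same construction for $\eta'$ gives $T_0'$, $U_0'$ and $F'$. Put $T_1=T_0\cap T_0'$ and $U_1=U_0\cap U_0'$. Then $B_\beta T_1\subset U_1$ for all $\beta$. The map $B_{\mathbf 1}$ is injective on $T$ and maps $T_0$ onto $U_0$ and $T_0'$ onto $U_0'$. So it maps $T_1$ onto $U_1$. Also $T_1\ne0$, since it contains $\tau_0$.

In adapted bases, both $B_\beta|_{T_0}$ and $B_\beta|_{T_0'}$ are block triangular with the common square block $B_\beta:T_1\to U_1$. The determinant of this block is a nonconstant common factor of $F$ and $F'$. Both forms are irreducible, so $\Gamma=\Gamma'$. ∎

**Theorem 8 (Global identifiability from three populations).** *Let $2\le r\le K$. For generic $(A,D)$ the following holds. Let $\theta=(A,D,\Sigma)$ be a fully excited model. Let $\theta'$ be any model with at most $K$ populations such that $\Phi_r(\theta')=\Phi_r(\theta)$, or more generally such that their difference is entire. Then $\theta'$ has exactly $K$ populations, and:*

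*(i) If $r\ge3$, then $(A',D')$ is equivalent to $(A,D)$.*

*(ii) If $r=2$, then $(A',D')$ lies in one of finitely many equivalence classes, which depend only on $(A,D)$.*

*(iii) If both noises are white and (2) holds, then $\Sigma'=sG\Sigma G^T$.*

*In particular, a generic white-noise model is determined by three of its populations, up to the unit of time and the labels and units of the hidden populations.*

*Proof.* First let $r\in\{2,3\}$, and take $\eta$ as in Lemma 6. By Lemmas 2 and 6, $K'=K$, $\eta'\in\mathcal U_r$ and $\Psi_r(\eta')=\Psi_r(\eta)$.

If two real pairs in $\mathcal U_r$ with nonnegative diffusivities are related by (2) with complex $s$ and $G$, then they are equivalent. Indeed, comparing the diffusivities gives $s>0$. Comparing the first rows of the interaction matrices then shows that $G$ is real.

(ii) The inverse image of $\Psi_2(\eta)$ is an algebraic subset of $\mathcal U_2$. By (5) it is smooth of dimension $\dim\mathcal G_2$, so each orbit in it is open. It has finitely many connected components, and hence consists of finitely many orbits.

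(i) Let $r=3$. By Lemma 7, the maps $y$ and $y'$ are both normalizations of $\Gamma$. Identify $X$ with $X'$ so that $y=y'$. Since the $[y_z]$ are smooth points of $\Gamma$, this identifies each $z\in Z$ with the corresponding point of $Z'$.

The meromorphic function $\kappa'-\kappa$ has at most $2K$ poles and at least $K^2>2K$ zeros. So $\kappa'=\kappa$, and the two divisors at infinity agree. The sections of $\mathcal O_X(1)$ on a plane curve are the linear forms, so $\mu'=s\mu+b\kappa+c$ for constants $s,b,c$. Both $\mu$ and $\mu'$ vanish at the $K$ points of $Z$ that are alone above their value of $\kappa$. Hence $b=c=0$, and $s\ne0$ because $\mu'$ is not constant. After dividing $\eta'$ by $s$, we have $\mu'=\mu$.

By Lemma 5(b), $\infty_o$ is the only point at infinity that $y$ maps to $[e_o]$. So $\infty_o'=\infty_o$ for $o\le3$. Permute the hidden populations of $\eta'$ so that $\infty_h'=\infty_h$ as well. Then $D'=D$ and $\Delta_H'=\Delta_H$. There is an isomorphism
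$$\mathcal L(-\Delta_H)\cong y^*\mathcal O(1)\cong\mathcal L'(-\Delta_H)$$
that matches $v_o$ with $v_o'$ for $o\le3$. It induces an isomorphism $\mathcal L\cong\mathcal L'$.

By Lemma 5(a), it follows that $v'=Gv$ for a constant invertible matrix $G$ with $PG=P$. Evaluation at the points $\infty_i$ shows that $G$ is diagonal. The two eigenvector equations now give $(A'G-GA)v=0$ on $X$. The coordinates of $v$ are linearly independent, so $A'=GAG^{-1}$. This proves (i) for $r=3$.

For $r>3$, apply this case to the leading $3\times3$ block. It gives (2) with $P_3G=P_3$. The eigenvectors of $\eta'$ are then $Gv_z$, and by Lemma 2 the list of pairs $(\kappa_z,[P_rGv_z])$ equals $\Psi_r(\eta)$. The first three coordinates distinguish the entries of this list and fix the scalar factors. So $P_rGv_z=P_rv_z$ for all $z$. The $K$ vectors $v_z$ with $\mu_z=0$ are eigenvectors of $D^{-1}A$ for distinct eigenvalues, and so they span $\mathbb C^K$. Hence $P_rG=P_r$.

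(iii) After an equivalence we may assume $\eta'=\eta$. The rational function $L_\kappa^{-1}(\Sigma'-\Sigma)$ has at most simple poles, with residues proportional to the $R_z$. Its observed block is entire and $PR_zP^T\ne0$, so all these residues vanish. The function tends to zero at infinity, because $\deg p=N$. Hence it is zero, and $\Sigma'=\Sigma$.

The last assertion follows from (i), (iii) and Proposition 3. ∎

The bound on the number of populations of $\theta'$ is necessary, since decoupled hidden populations can always be added. The theorem identifies $K$ as the smallest number of populations that explains the data.

**Proposition 9 (One population is not enough).** *For a generic white-noise model, a continuum of white-noise models with pairwise inequivalent $(A',D')$ has the same $\Phi_1$.*

*Proof.* Let $\eta\in\mathcal P_1$. The argument for Theorem 8(iii) shows that $\Sigma\mapsto S_{11}$ is injective on constant symmetric matrices. By dimension, it is an isomorphism onto the space of functions $n/p$ with $\deg n<N$.

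Normalized to be monic, $p$ has $N$ free coefficients. Near a generic real pair, the pairs with the same normalized $p$ therefore form a manifold of dimension at least $K^2+K-N=N$. Each of them reproduces $S_{11}$ with some $\Sigma'$ close to $\Sigma$, and so gives a model. For $r=1$, an equivalence class has dimension $K<N$. ∎

**Corollary 10 (Sections and bounded windows).** *Let $r\ge3$, let $\theta$ be a generic white-noise model, and let $\theta'$ be a white-noise model on the same $\mathbb R^d$ with at most $K$ populations. If the covariances of the observed populations agree on some open interval of positive distances, then (2) holds and $\Sigma'=sG\Sigma G^T$.*

*Proof.* By Cramer's rule, $pS$ is a polynomial in $\kappa$. Hence $p(-\nabla^2)C=0$ away from the origin. This equation is elliptic with constant coefficients, so $C$ is real analytic there. The same holds for $C'$.

Both covariances are radial, so their observed blocks agree everywhere except at the origin. The Fourier transform of their difference is a radial polynomial, that is, a polynomial in $\kappa$. Theorem 8 applies. ∎

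We now observe all populations and reduce the number of wavenumbers instead. A *pattern* specifies which off-diagonal entries of $A$ and of the symmetric matrix $\Sigma$ may be nonzero. Its graph joins $i$ and $j$ if at least one of $A_{ij}$, $A_{ji}$, $\Sigma_{ij}$ is allowed. Genericity within a pattern refers to the allowed entries and all diagonal entries.

**Theorem 11 (Three wavenumbers).** *Consider white-noise models with $K$ populations, and fix distinct $\kappa_0,\kappa_1,\kappa_2\ge0$.*

*(i) Let $\theta$ be generic within a pattern whose graph is connected. Every model $\theta'$, of any pattern, with $S'(\kappa_n)=S(\kappa_n)$ for $n=0,1,2$ equals $s\theta$ for some $s>0$.*

*(ii) If the graph is disconnected, then no model of the pattern is determined up to a common factor, even by all wavenumbers.*

*(iii) No model with $D>0$ is determined up to a common factor by two wavenumbers.*

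*Proof.* As observed by Schlicke (2026), for a model $\theta'$ the equalities $S'(\kappa_n)=S(\kappa_n)$ are equivalent to the linear system
$$M'(\kappa_n)S(\kappa_n)+S(\kappa_n)M'(\kappa_n)^T+\Sigma'=0 . \tag{7}$$
It has $K^2+K+N=3N$ unknowns. With two wavenumbers its solution space has dimension at least $N\ge3$, and all solutions near $\theta$ are models. This proves (iii). Statement (ii) is the decoupled case noted in the same paper: each component has its own unit of time.

For (i), the coefficients of (7) are rational in $\theta$, and $\theta$ is a solution. It suffices to find one model of the pattern for which the solution space is a line.

Take $D=I$, $\Sigma_{ii}=2$ and $A_{ii}=a_i$, with generic negative $a_i$, and put $m_i=a_i-\kappa$. Choose a spanning tree of the graph. For each of its edges, set one allowed entry equal to a small $\varepsilon>0$. Set all other off-diagonal entries to zero. Then
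$$S_{ii}=-\frac1{m_i}+O(\varepsilon^2),\qquad S_{ij}=\varepsilon s_{ij}+O(\varepsilon^2)\quad(i\ne j).$$
Here $s_{ij}=s_{ji}$ vanishes off the tree, and on the tree
$$s_{ij}=-\frac1{m_i+m_j}\ \text{ if }\Sigma_{ij}=\varepsilon,\qquad s_{ij}=\frac1{m_j(m_i+m_j)}\ \text{ if }A_{ij}=\varepsilon. \tag{8}$$

Write the diagonal entries of $M'$ as $f_im_i+\alpha_i$. At $\varepsilon=0$, system (7) reads
$$-2f_i-\frac{2\alpha_i}{m_i}+\Sigma'_{ii}=0,\qquad-\frac{A'_{ij}}{m_j}-\frac{A'_{ji}}{m_i}+\Sigma'_{ij}=0\quad(i\ne j).$$
The functions $1$, $1/m_i$, $1/m_j$ are linearly independent on the three wavenumbers. So for small $\varepsilon$, the off-diagonal equations together with the diagonal equations at $\kappa_0$ and $\kappa_1$ determine all other unknowns as linear functions of $f=(f_i)$. In this solution, $\alpha_i$ and the off-diagonal entries of $A'$ are $O(\varepsilon)$.

Let $\langle\phi\rangle$ denote the second divided difference of $\phi$ at $\kappa_0,\kappa_1,\kappa_2$. It annihilates affine functions. To express the remaining $K$ equations, multiply the $(i,i)$ entry of (7) by $m_i/2$ and apply $\langle\cdot\rangle$. This gives a system $Wf=0$. All row sums of $W$ vanish, because $\theta$ solves (7) with $f_i=1$ for all $i$.

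To compute $W_{ij}$ for $i\ne j$, take $f=e_j$. For $l\ne i$, the $(i,l)$ equation is
$$\varepsilon f_lm_ls_{il}-\frac{A'_{il}}{m_l}-\frac{A'_{li}}{m_i}+\Sigma'_{il}=O(\varepsilon^2).$$
Multiplying by $m_i$ and applying $\langle\cdot\rangle$ gives
$$A'_{il}\,\langle m_i/m_l\rangle=\varepsilon f_l\,\langle m_im_ls_{il}\rangle+O(\varepsilon^2).$$
Since $\langle m_iS_{ii}\rangle=O(\varepsilon^2)$, we obtain
$$W_{ij}=\alpha_i\langle m_iS_{ii}\rangle+\sum_{l\ne i}A'_{il}\langle m_iS_{il}\rangle=\varepsilon^2\,\frac{\langle m_is_{ij}\rangle\,\langle m_im_js_{ij}\rangle}{\langle m_i/m_j\rangle}+O(\varepsilon^3).$$

We check that the leading coefficient is nonzero for both orientations of each tree edge. The divided difference of $1/(\kappa-b)$ is $1/\prod_n(\kappa_n-b)\ne0$. By (8), each function involved is an affine function plus one simple pole with nonzero residue, with a single exception. If $A_{ij}=\varepsilon$, then
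$$m_is_{ij}=\frac1{m_j}-\frac1{m_i+m_j}.$$
The divided difference of this function tends to $\langle1/m_j\rangle\ne0$ as $a_i\to-\infty$, so it is nonzero for generic $a$.

Thus $\varepsilon^{-2}W$ converges to a matrix with zero row sums whose off-diagonal entries are nonzero exactly on the tree. The kernel of this matrix consists of the constant vectors. Indeed, the row of a leaf forces its value to equal that of its neighbor, after which the leaf can be removed. So $W$ has rank $K-1$ for small $\varepsilon>0$, and the solutions of (7) are the multiples of $\theta$. Positivity of $\Sigma'$ gives $s>0$. ∎

## 4 Application to tumor-immune tissue

Suppose a panel marks tumor cells, cytotoxic effectors and macrophages in a tissue with ten interacting types. The theorem of Schlicke (2026) needs all $55$ spectra and cross spectra. By Theorem 8, the six spectra of the marked types generically determine the number of types and the $10\times10$ interaction matrix up to equivalence.

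In particular, the direct effect of effectors on tumor cells is separated from effects transmitted by unstained types. Up to relabeling and the unit of time, the data also determine the motility and turnover of each hidden type. They determine the product of couplings along every path that is closed or has both ends observed. The sign of a single coupling to a hidden type is not determined, because $u_h$ may be replaced by $-u_h$.

Unknown detection probabilities multiply the observation on both sides by a positive diagonal matrix. Applying Theorem 8 to the rescaled competitor shows that they add only the units of the observed types to the ambiguity. The Poisson term of a point pattern is constant in $\kappa$ and has no effect on the theorem.

Corollary 10 concerns the geometry of the sample. The covariance at a given positive distance is the same in a three-dimensional tissue, in a planar section of it and in a bounded masked window. Exact knowledge of it on any interval of distances suffices.

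If all ten types are marked, Theorem 11 replaces $56$ wavenumbers by three. It also covers sparse networks driven by independent noises. These form a null set in the full parameter space, so a statement that is generic in all of $(A,D,\Sigma)$ does not apply to them.

## 5 Discussion

The closest earlier work is Schlicke (2026). We take from it the model, the polynomial $p$, the linear system (7) and the use of a reference point with distinct poles $\kappa_{ij}$. For $K\ge3$, its global identifiability theorem is the case $r=K$ of Theorem 8 with white noise. For every $K\ge2$, that theorem and its corollary on finitely many wavenumbers follow from Theorem 11 with the full pattern. That paper handles the conserved noise of diffusing particles by subtracting the Poisson term. It leaves general wavenumber-dependent noise, planar sections and bounded windows open. Theorem 8 and Corollary 10 answer these questions at the level of exact second-order statistics, for entire spectra and for white noise respectively.

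Without spatial structure, identification from a stationary law has relied on a known graph (Dettling et al. 2023), on higher cumulants (Recke and Hansen 2026) or on interventions (Salehkaleybar 2026). With latent variables and a known graph, van Seeventer and Salehkaleybar (2026) study the signs of effects. Garcez Vicente and Salehkaleybar (2026) identify effects between observed variables through instruments, and they also use small perturbations of a diagonal drift as reference points. Browning et al. (2023) treat partially observed linear reaction-advection-diffusion equations with time-resolved data. To our knowledge, no earlier result recovers an arbitrary number of hidden populations from the stationary spectra of a fixed number of observed ones.

Several of our tools are classical. The relation between matrix pencils and line bundles on plane curves is treated by Vinnikov (1989) and Beauville (2000). The perturbations in Step 2 of Lemma 7 are standard Lax flows; see Griffiths (1985). Comparing the differentials at two generic points with the same measurements is the method of Connelly (2005) in rigidity theory. The step specific to the present problem is that $\Gamma$ is the irreducible determinant of a block of $B_\beta$, so that one shared perturbation forces two competitors to have the same curve.

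Some limitations remain. We have not decided whether the finitely many classes for two observed populations reduce to one. The minimal number of observed populations is therefore exactly two for identifiability up to finitely many classes, and either two or three for uniqueness. Theorem 8 is generic among dense interaction matrices and makes no claim for a prescribed sparse network. With hidden populations and non-white noise, it determines $(A,D)$ but makes no claim about $\Sigma(\cdot)$.

The two reductions cannot be combined for large $K$, since a $3\times3$ block at three wavenumbers contains only eighteen numbers. Finally, all results concern exact statistics of the linear stationary model. Recovering many poles by analytic continuation is likely to be poorly conditioned, and we give no finite-sample guarantee.
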